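\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}{Example}
\newtheorem{alg}{Algorithm}

\title{Reduced Flats of ReLU-Layers,\\ Exact Injectivity on the Ball and Maximal Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the injectivity of a ReLU-layer with $m$ neurons on the closed ball of $\RR^n$, on its non-negative part, or on the whole space can be decided exactly in time $4^n m\poly(L)$, where $L$ bounds the bit length of one neuron. The best earlier exact method has the factor $(n+1)^n$ in place of $4^n$. As a consequence, the polytope bias estimation of Haider, Ehler and Balazs can be replaced by a procedure that works for every frame and returns a maximal upper bias to any prescribed accuracy. Every injective layer contains an injective sub-layer with at most $(n+1)4^n$ neurons. An explicit construction shows that the base $4$ is optimal, both for this bound and for verification algorithms that access the layer by searching for neurons. No complexity hypothesis is used.
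\end{abstract}

\section{Introduction}
A ReLU-layer sends $x\in\RR^n$ to $\relu(Cx-\alpha)\in\RR^m$, where $C$ is a weight matrix, $\alpha$ is a bias vector, and $\relu(s)=\max(0,s)$ acts on each entry. The input can be recovered from the output precisely when the layer is injective on the set where the data lie. After normalization this set is typically a ball, or the non-negative part of a ball. Raising the bias makes the output sparser and eventually destroys injectivity. One would therefore like to test a given layer, and to know how far its bias can be raised.

Bruna et al.\ \cite{bruna} and Puthawala et al.\ \cite{puth} characterized injectivity on $\RR^n$ by a spanning condition on the active weight vectors. For the ball, Haider, Ehler and Balazs introduced the \emph{polytope bias estimation} (PBE), see Theorems 4.4 and 4.6 in \cite{heb23}. If the origin is interior to the convex hull of the normalized weights, the PBE computes from the facets of this hull a bias below which the layer is injective. This condition is only sufficient, and the number of facets can be of order $m^{\lfloor n/2\rfloor}$. Their later paper \cite{heb24} characterizes injectivity by a maximal bias under additional assumptions on the frame and the domain, and approximates this bias by sampling or by the polytope. Froese, Grillo and Skutella \cite{fgs} proved that deciding injectivity on $\RR^n$ is coNP-complete, and gave an exact algorithm whose running time is $(n+1)^n$ times a polynomial. They asked whether this can be improved or whether there is a lower bound of $2^{\Omega(n\log n)}$. Their bound is the one quoted in \cite{fghs} and, to our knowledge, is still the best available. For Gaussian weights and zero bias, the asymptotic injectivity threshold was recently determined by Xie \cite{xie}. Here the weights are arbitrary.

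We give an exact test with running time $4^n m\poly(L)$ for any intersection of a ball and a polyhedron with non-empty interior, including $\RR^n$ (Theorem \ref{thm:main}). This answers the question of Froese et al. The test lets us raise any admissible bias to a maximal one, up to any prescribed accuracy and without geometric assumptions on the frame (Theorem \ref{thm:mbe}). We also show that the number of neurons needed to certify injectivity is $4^n$ in the worst case, up to factors polynomial in $n$ (Theorems \ref{thm:sub} and \ref{thm:lower}). It follows that the test is optimal up to polynomial factors in a query model.

Several tools are borrowed. Walking between optimal points by dropping one tight constraint at a time is Matou\v{s}ek's method for optimization with few violated constraints \cite{mat}, and Clarkson \cite{clarkson} bounded the number of such points for linear programs. In our problem it is the \emph{rank} of the violated constraints that is small, while their number is unrestricted. We count the relevant points with a set-pair inequality of Lov\'asz \cite{lovasz}, in the spirit of the proof of the upper bound theorem by Alon and Kalai \cite{ak}. Branching on $n+1$ neurons already appears in \cite{fgs}. The gain comes from merging branches.

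Section 2 fixes the notation and the model of computation. Section 3 treats injectivity on convex domains and injective sub-layers. Section 4 contains the test and the bias estimation, and Section 5 the lower bounds. All proofs are collected in the appendix.

\section{Mathematical Context}
\subsection{Frames, Layers and Flats}
We use the notation of \cite{heb23}. Let $X=(x_i)_{i\in I}\subseteq\RR^n$, where $I$ is a set of $m$ positive integers, and write $X_J=(x_i)_{i\in J}$ for $J\subseteq I$. A collection is a \emph{frame} if it spans $\RR^n$. The ReLU-layer with weights $X$ and bias $\alpha$ is
\[
C_\alpha x=\big(\relu(\ip{x}{x_i}-\alpha_i)\big)_{i\in I}.
\]
The triple $(i,x_i,\alpha_i)$ is a \emph{neuron} with label $i$. A \emph{sub-layer} is obtained by deleting neurons. The labels of the neurons that are \emph{active} at $x$ form the set
\[
I_x^\alpha=\{i\in I:\ip{x}{x_i}\ge\alpha_i\}.
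\]
A \emph{flat} is a proper subspace $V\subsetneq\RR^n$ spanned by elements of $X$. In particular, $\{0\}$ is a flat. We write $I_V=\{i\in I:x_i\in V\}$.

\subsection{Input Domains}
Let $\BB_r=\{x\in\RR^n:\|x\|\le r\}$, $\BB=\BB_1$, $\BB_r^+=\BB_r\cap\RR^n_+$ and $\BB_\infty=\RR^n$. A \emph{rational domain} is a set
\begin{equation}\label{eq:K}
K=\{x\in\BB_r:\ip{x}{x_i}\le\alpha_i\text{ for all }i\in I_0\}
\end{equation}
with non-empty interior. Here $r$ is a positive rational or $\infty$, and the inequalities have rational coefficients with $x_i\ne0$. They are labeled by a finite, possibly empty set $I_0$ of negative integers, and they are not neurons. This covers $\BB_r$, $\BB_r^+$, boxes and $\RR^n$.

\subsection{The Cost of a Computation}
In algorithmic statements all data are rational. The number $L\ge n$ bounds the bit length of each single neuron, including its label, and of the description of $K$. Each $\poly(\cdot)$ denotes a polynomial that does not depend on the instance. A rational number or vector is \emph{short} if its bit length is at most $\poly(L)$.

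A \emph{query} names an arbitrary property of triples $(i,x_i,\alpha_i)$. It is answered by the neuron of smallest label having this property, or by ``none''. A \emph{query algorithm} is given $n$, $L$ and $K$, and learns about the layer only through queries. Reading a neuron and finding a violated constraint are examples of queries. If the property can be checked in time $\poly(L)$, one pass through the layer answers the query in time $m\poly(L)$.

\section{Injectivity of $C_\alpha$ on Convex Domains}
In this section the data are real, and $K\subseteq\RR^n$ is any convex set with non-empty interior.

\begin{definition}[\cite{heb23}]
The collection $X$ is \emph{$\alpha$-rectifying} on $K$, and $\alpha$ is an \emph{upper bias} on $K$, if $X_{I_x^\alpha}$ is a frame for every $x\in K$.
\end{definition}

\begin{lemma}\label{lem:crit}
The following are equivalent.
\begin{enumerate}[(i)]
\item $C_\alpha$ is injective on $K$.
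\item $X$ is $\alpha$-rectifying on $K$.
\item There is no pair of a flat $V$ and an interior point $x$ of $K$ such that $\ip{x}{x_i}<\alpha_i$ for all $i\in I\setminus I_V$.
\end{enumerate}
\end{lemma}

This is essentially the criterion of \cite{puth,heb23,heb24}. We include its proof because \cite{heb24} states the implication from (i) to (ii) for open or strictly convex domains, which excludes $\BB_r^+$.

\medskip\noindent\textbf{Maximal biases.}
We allow $\alpha_i=\infty$, meaning that neuron $i$ is deleted. Lowering entries of an upper bias gives an upper bias. An upper bias is \emph{maximal} if no other upper bias dominates it entrywise. In general there are many maximal upper biases.

\medskip\noindent\textbf{Counting flats.}
There can be $\binom{m}{n-1}$ or more flats, but few of them matter. Put
\[
N_n=\binom{2n}{n-1}<4^n .
\]
We use the following case of Lov\'asz's inequality for subspaces and subsets \cite{lovasz}, see also \cite{bf}.

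\begin{lemma}\label{lem:lovasz}
Let $V_1,\dots,V_N$ be flats and let $B_1,\dots,B_N\subseteq I$ have at most $n+1$ elements each. Suppose that $B_j\cap I_{V_j}=\emptyset$ for all $j$, and $B_j\cap I_{V_k}\ne\emptyset$ for all $j<k$. Then $N\le N_n$.
\end{lemma}

A first consequence is that injectivity always rests on a bounded number of neurons.

\begin{theorem}[Injective sub-layers]\label{thm:sub}
If $C_\alpha$ is injective on $K$, then so is a sub-layer with at most $(n+1)N_n$ neurons. In particular, a maximal upper bias has at most $(n+1)N_n$ finite entries.
\end{theorem}

If any $n$ elements of $X$ are linearly independent, injectivity just means that at least $n$ neurons are active at every point. In that case a bound of this kind follows from the Helly theorem with tolerance \cite{mo} and Tuza's estimates for critical hypergraphs \cite{tuza}. Theorem \ref{thm:sub} allows arbitrary linear dependencies.

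\section{Reduced Flats and Bias Estimations}
We attach a point to each flat and identify flats that have the same point. At most $N_n$ classes remain, and they can be listed by a graph search.

Let $K$ be a rational domain. We may assume that $r=1$, see Step 1 in Appendix \ref{app:lift}. For small $\delta,\eta>0$ and $i\in I\cup I_0$ put
\begin{equation}\label{eq:lift}
a_i=(x_i,-\delta)\in\RR^{n+1},\qquad \beta_i=\alpha_i-2\delta+\sum_{k=1}^{n+2}(i\eta)^k .
\end{equation}
The sum is a Vandermonde perturbation of the kind used in \cite{ec}. It removes degeneracies and leaves the weights, and hence the flats, unchanged. For a flat $V$ consider the polyhedron
\[
Q_V=\{z\in\RR^{n+1}:\ip{z}{a_i}\le\beta_i\text{ for all }i\in(I\cup I_0)\setminus I_V\}.
\]
It contains $(0,t)$ for large $t$, so it has a unique point $z_V$ of least norm. Note that $V\subseteq V'$ implies $Q_V\subseteq Q_{V'}$. We record the constraints that are tight at $z_V$, and the neurons among them:
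\[
T_V=\{i\in I\cup I_0:\ip{z_V}{a_i}=\beta_i\},\qquad B_V=T_V\cap I .
\]

\begin{lemma}\label{lem:lift}
From $L$ alone one can compute short $\delta,\eta>0$ with the following properties.
\begin{enumerate}[(i)]
\item $C_\alpha$ is injective on $K$ if and only if $\|z_V\|\ge1$ for every flat $V$.
\item For every flat $V$, the point $z_V$ is short, $|T_V|\le n+1$, $T_V\cap I_V=\emptyset$, and $z_V=-\sum_{i\in T_V}\lambda_ia_i$ with all $\lambda_i\ge0$.
\end{enumerate}
\end{lemma}

We fix such $\delta$ and $\eta$. The point $z_V$ may satisfy many of the constraints that $V$ allows it to violate. Discarding the unused part of $V$ leads to the central notion.

\begin{definition}[Reduced flats]
The \emph{reduction} of a flat $V$ is
\[
V^\circ=\spn\{x_i:i\in I,\ \ip{z_V}{a_i}>\beta_i\}.
\]
The flat $V$ is \emph{reduced} if $V^\circ=V$. The \emph{successors} of a reduced flat $V$ are the subspaces $(V+\RR x_i)^\circ$, where $i\in B_V$ and $V+\RR x_i\ne\RR^n$.
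\end{definition}

\begin{lemma}\label{lem:red}
The following hold.
\begin{enumerate}[(i)]
\item For every flat $V$, the reduction $V^\circ$ is a reduced flat contained in $V$, and $z_{V^\circ}=z_V$.
\item If $V\ne V'$ are reduced and $\|z_{V'}\|\le\|z_V\|$, then $B_V\cap I_{V'}\ne\emptyset$.
\item There are at most $N_n$ reduced flats.
\item Every reduced flat is reached from $\{0\}$ by repeatedly passing to a successor.
\end{enumerate}
\end{lemma}

\subsection{Exact Verification}
By Lemma \ref{lem:red}, only reduced flats have to be inspected, and the following search visits all of them.

\begin{alg}[Verification via reduced flats]\label{alg:main}
Start with a list that contains only $\{0\}$. While the list has an unprocessed flat $V$, process it as follows.
\begin{enumerate}[1.]
\item Compute $z_V$. If $\|z_V\|<1$, stop and return ``not injective''.
\item Compute $B_V$ and the successors of $V$. Append those that are not yet on the list.
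\end{enumerate}
When all flats on the list have been processed, return ``injective''.
\end{alg}

\begin{theorem}[Exact verification]\label{thm:main}
For every rational layer and every rational domain $K$, Algorithm \ref{alg:main} decides whether $C_\alpha$ is injective on $K$. It solves at most $1+(n+1)N_n$ least-norm problems in $\RR^{n+1}$. It can be implemented deterministically with $4^n\poly(L)$ queries and in total time
\[
4^n\,m\,\poly(L).
\]
If $C_\alpha$ is not injective, two distinct points of $K$ with the same image are found within the same time.
\end{theorem}

\subsection{Maximal Bias Estimation}
We can now strengthen the PBE. The next procedure starts from any upper bias. For a frame and $r<\infty$, one such bias is $\alpha_i=-r\|x_i\|_1$. Where the PBE applies, its output, rounded down to rational numbers, is another. One may also prescribe a ceiling $\gamma$, for instance a trained bias. The choice $\gamma\equiv\infty$ imposes no restriction.

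\begin{theorem}[Maximal bias estimation]\label{thm:mbe}
Let $K$ be a rational domain with $r<\infty$, such as $\BB_r$ or $\BB_r^+$. Let $\alpha\in\QQ^m$ be an upper bias on $K$, let $\gamma\ge\alpha$ have entries in $\QQ\cup\{\infty\}$, and let $\varepsilon>0$ be rational. Suppose that $L$ also bounds the bit lengths of $\varepsilon$ and of each $\gamma_i$. In time $4^nm^2\poly(L)$ one can compute an upper bias $\widehat\alpha$ on $K$ with $\alpha\le\widehat\alpha\le\gamma$, such that every upper bias $\alpha'$ with $\widehat\alpha\le\alpha'\le\gamma$ satisfies
\[
\alpha_i'\le\widehat\alpha_i+\varepsilon\qquad\text{for all }i\in I.
\]
In particular, $\widehat\alpha$ is entrywise within $\varepsilon$ of a bias that is maximal among the upper biases below $\gamma$. If $\gamma$ is itself an upper bias, then $\widehat\alpha=\gamma$.
\end{theorem}

The PBE can miss a maximal bias by almost the full radius in every entry.

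\begin{ex}
Let $X=(u,-u,v,-v)$ with unit vectors $u,v\in\RR^2$ and $0<\ip uv<1$. The PBE on $\BB$ assigns to each $x_i$ the minimum of $\ip{y}{x_i}$ over all $y\in\BB$ in the cones of the facets containing $x_i$. For $u$ these facets are $[u,v]$ and $[u,-v]$. By symmetry all four values equal $-\ip uv$, which tends to the trivial bias $-1$ as $v\to u$. However, $0$ is an upper bias, since one vector of each antipodal pair is always active. It is maximal: if the bias of $u$ is raised to $s>0$, then neither $u$ nor $-u$ is active where $0<\ip xu<s$, and likewise for the other entries.
\end{ex}

\section{Optimality of the Base $4$}
In this section $K$ is one of $\BB_r$, $\BB_r^+$ and $\RR^n$, with $r$ fixed. We construct frames that encode almost two bits per dimension.

For $b\ge2$ let $W=\{w\in\ZZ_{\ge0}^b:\sum_jw_j=b\}$. This set has $\binom{2b-1}{b}\ge4^{b-1}/b$ elements, and $\|w\|^2$ takes at most $b^2$ values on it. As in Behrend's construction \cite{behrend}, we pass to a most frequent value $R\ge1$ and obtain
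\begin{equation}\label{eq:Z}
Z=\{w\in W:\|w\|^2=R\},\qquad |Z|\ge 4^{b-1}/b^3 .
\end{equation}
We view vectors in $\RR^{bg}$ as consisting of $g$ blocks of length $b$. A vector $\zeta\in W^g$ \emph{matches} a \emph{pattern} $w\in(W\cup\{0\})^g$ if the two agree on every non-zero block of $w$.

\begin{lemma}\label{lem:gadget}
Let $b\ge2$, $g\ge1$, $n=bg+1$ and $\mathcal W\subseteq(Z\cup\{0\})^g$. In time $\poly(4^b,g,|\mathcal W|)$ one can construct a rational layer on $\RR^n$ with zero bias and $L=O(n\log m)$, together with pairwise disjoint sets $J_w\subseteq I$ for $w\in\mathcal W$, such that the following hold.
\begin{enumerate}[(i)]
\item If every $\zeta\in Z^g$ matches a pattern in $\mathcal W$, then the layer is injective on $K$.
\item For every $\zeta\in Z^g$, deleting the sets $J_w$ of all $w\in\mathcal W$ matched by $\zeta$ leaves a sub-layer that is not injective on $K$.
\end{enumerate}
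In particular, the converse of (i) holds.
\end{lemma}

A single block already shows that Theorems \ref{thm:sub} and \ref{thm:main} have the right base.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $n\ge3$ there is a layer with zero bias and $L=O(n^2)$ that is injective on $K$ and has the following properties.
\begin{enumerate}[(i)]
\item Every sub-layer that is injective on $K$ has at least $4^{n-2}/n^3$ neurons.
\item Every query algorithm that decides injectivity on $K$, even a randomized one with error probability at most $1/3$, makes at least $4^{n-3}/n^3$ queries in expectation on this layer.
\end{enumerate}
\end{theorem}

These layers are exponentially wide. Theorem \ref{thm:lower} therefore does not exclude a running time of $c^n\poly(m,L)$ with $c<4$. For that question we have the following reduction.

\begin{theorem}[Reduction from satisfiability]\label{thm:sat}
Let $c>1$, and suppose that injectivity on $K$ of layers with zero bias can be decided in time $c^n\poly(m,L)$. Then, for every fixed $\sigma>\sqrt c$, satisfiability of CNF formulas with $\nu$ variables and $M$ clauses of arbitrary length can be decided in time $\sigma^\nu\poly(\nu,M)$.
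\end{theorem}

Thus any base below $4$ for injectivity gives a base below $2$ for general CNF formulas. Froese et al.\ \cite{fgs} obtained a lower bound with an unspecified base under the Exponential Time Hypothesis. A refutation of that hypothesis has been reported, see the discussion in \cite{train}. We therefore state Theorem \ref{thm:sat} only as a reduction and derive no lower bound from it.

\section{Conclusion}
Whatever the width of a ReLU-layer, its injectivity on the ball is determined by fewer than $4^n$ reduced flats, and these can be listed by convex programming. This gives an exact test in place of the sufficient condition provided by the PBE, and it yields maximal upper biases to any accuracy. The base $4$ cannot be lowered for the size of injective sub-layers or for the number of queries. The algorithm stores all reduced flats, so its memory may be exponential in $n$, and we have not tested it numerically. It remains open whether the same running time is possible in polynomial space.

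\appendix
\section{Proofs}

\subsection{Lemma \ref{lem:crit}}
\begin{proof}
(i)$\Rightarrow$(iii). Suppose that $V$ and $x$ form such a pair, and take $0\ne u\in V^\perp$. For small $s>0$ the point $x+su$ lies in $K$ and satisfies the same strict inequalities. The neurons outside $I_V$ vanish at both points, and those in $I_V$ take equal values. Hence $C_\alpha(x+su)=C_\alpha x$.

(iii)$\Rightarrow$(ii). If $X_{I_x^\alpha}$ is not a frame for some $x\in K$, its span is a flat $V$, and $\ip{x}{x_i}<\alpha_i$ for all $i\in I\setminus I_V$. The interior of $K$ is dense in $K$, so these inequalities also hold at an interior point.

(ii)$\Rightarrow$(i). Let $x,y\in K$ have the same image, and let $i$ be active at $(x+y)/2$. The numbers $\ip{x}{x_i}-\alpha_i$ and $\ip{y}{x_i}-\alpha_i$ have the same positive part and a non-negative sum, so they are equal. Thus $x-y$ is orthogonal to a frame, and $x=y$.
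\end{proof}

\subsection{Lemma \ref{lem:lovasz}}
\begin{proof}
We recall the standard argument. For $i\in B_j$ the linear form $\ip{\cdot}{x_i}$ does not vanish identically on $V_j^\perp$. So there is $0\ne u_j\in V_j^\perp$ with $\ip{u_j}{x_i}\ne0$ for all $i\in B_j$. The polynomials
\[
P_j(u)=\ip{u}{u_j}^{\,n+1-|B_j|}\prod_{i\in B_j}\ip{u}{x_i}
\]
satisfy $P_j(u_j)\ne0$, and $P_j(u_k)=0$ for $j<k$. They are therefore linearly independent. They lie in the space of homogeneous polynomials of degree $n+1$ in $n$ variables, which has dimension $N_n$.
\end{proof}

\subsection{Theorem \ref{thm:sub}}
\begin{proof}
Call $B\subseteq I$ a \emph{cover} if $B\cap I_x^\alpha\ne\emptyset$ for all $x\in K$. By Lemma \ref{lem:crit}(ii), $I\setminus I_V$ is a cover for every flat $V$. Helly's theorem, applied to the convex sets $\{x\in K:\ip{x}{x_i}<\alpha_i\}$, shows that every cover contains a cover with at most $n+1$ elements.

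Choose flats and covers recursively. Given $B_1,\dots,B_{k-1}$, take a flat $V_k$ such that $I_{V_k}$ meets all of them, if there is one. Then take a cover $B_k\subseteq I\setminus I_{V_k}$ with $|B_k|\le n+1$. By Lemma \ref{lem:lovasz} this stops after $N\le N_n$ steps. Put $J=B_1\cup\dots\cup B_N$. For $x\in K$, the set $J\cap I_x^\alpha$ meets every $B_k$. Since the recursion has stopped, the span of $X_{J\cap I_x^\alpha}$ is not a flat, so it is $\RR^n$. By Lemma \ref{lem:crit} the sub-layer indexed by $J$ is injective. All bias entries outside $J$ can be raised to $\infty$, which gives the last claim.
\end{proof}

\subsection{Lemma \ref{lem:lift}}\label{app:lift}
We use two standard facts, see \cite{schrijver} for the underlying polyhedral theory and size estimates.
\begin{enumerate}
\item[(F1)] Let $y$ be the least-norm point of a non-empty polyhedron. By the optimality conditions and Carath\'eodory's theorem, $-y$ is a non-negative combination of linearly independent normals of constraints that are tight at $y$. It is the only point in the span of these normals at which these constraints are tight.
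\item[(F2)] A linear program with a finite optimum attains it on a minimal face of the feasible set. This face is the solution set of a linearly independent subsystem of the constraints, taken as equations.
\end{enumerate}
In dimension at most $n+1$ and with short constraints, Cramer's rule shows that the least-norm point in (F1) and some optimal point in (F2) are short. The bounds do not depend on the number of constraints.

\begin{proof}
\emph{Step 1: reduction to $r=1$.} By Lemma \ref{lem:crit}, $C_\alpha$ fails to be injective if and only if, for some flat $V$, the system
\begin{equation}\label{eq:strict}
\ip{x}{x_i}<\alpha_i,\qquad i\in(I\cup I_0)\setminus I_V,
\end{equation}
has a solution with $\|x\|<r$. If \eqref{eq:strict} is solvable at all, maximize $s\le1$ subject to $\ip{x}{x_i}+s\le\alpha_i$ for the same indices. By (F2) this gives a short solution with a short common slack $s>0$. The same holds for the subsystem indexed by $I_0$. Hence $r=\infty$ can be replaced by a radius $2^{\poly(L)}$ without changing the answer, and the interior of $K$ stays non-empty. For finite $r$ we replace every $x_i$, $i\in I\cup I_0$, by $rx_i$. This gives $r=1$, preserves the flats, and keeps all data short.

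\emph{Step 2: the choice of $\delta$.} Suppose that \eqref{eq:strict} has a solution with $\|x\|<1$. Let $y$ be the least-norm solution of the corresponding non-strict system. It is short by (F1), and $\|y\|<1$. Let $y'$ be a short solution with a short slack $s>0$, as in Step 1. Then there is $\rho=2^{-\poly(L)}<1$, depending only on $L$, such that
\[
\|y\|\le1-\rho,\qquad\|y'\|\le1/\rho,\qquad s\ge\rho .
\]
Put $\delta=\rho^3/6$. The point $x^*=(1-\rho^2/2)y+(\rho^2/2)y'$ satisfies
\begin{equation}\label{eq:slack}
\|x^*\|\le1-\rho/2,\qquad \ip{x^*}{x_i}\le\alpha_i-3\delta\quad\text{for }i\in(I\cup I_0)\setminus I_V .
\end{equation}

\emph{Step 3: the choice of $\eta$.} Let $T\subseteq I\cup I_0$ be such that $(a_i)_{i\in T}$ is linearly independent. Let $z(T)$ be the point in the span of these vectors with $\ip{z(T)}{a_i}=\beta_i$ for $i\in T$, where $z(\emptyset)=0$. For $j\in(I\cup I_0)\setminus T$, write the orthogonal projection of $a_j$ onto this span as $\sum_{i\in T}c_ia_i$, and put $c_j=-1$. The $c_i$ are short and independent of $\eta$, and
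\begin{equation}\label{eq:poly}
\ip{z(T)}{a_j}-\beta_j=\sum_{i\in T\cup\{j\}}c_i\beta_i .
\end{equation}
By \eqref{eq:lift} this is a polynomial in $\eta$ with short coefficients. For $1\le k\le n+2$ the coefficient of $\eta^k$ is $\sum_ic_i\,i^k$. The sum runs over at most $n+2$ distinct non-zero labels, and $c_j\neq0$. By the Vandermonde determinant these coefficients do not all vanish. Cauchy's root bound shows that every non-zero root has modulus at least $2^{-\poly(L)}$, uniformly in $T$ and $j$. We can therefore fix a short $\eta>0$, depending only on $L$, such that \eqref{eq:poly} is non-zero for all $T$ and $j$, and
\begin{equation}\label{eq:beta}
\alpha_i-3\delta\le\beta_i\le\alpha_i-\delta\qquad\text{for all }i\in I\cup I_0 .
\end{equation}

\emph{Step 4: proof of (i).} If $C_\alpha$ is not injective, then \eqref{eq:slack} and \eqref{eq:beta} give $(x^*,0)\in Q_V$ for some flat $V$. So $\|z_V\|<1$. Conversely, let $z_V=(x,t)$ have norm less than $1$. Then $\|x\|<1$ and $t<1$, and for $i\in(I\cup I_0)\setminus I_V$ we get $\ip{x}{x_i}\le\beta_i+\delta t<\alpha_i$. Thus $x$ solves \eqref{eq:strict}, and $C_\alpha$ is not injective.

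\emph{Step 5: proof of (ii).} By (F1) there is a set $T\subseteq(I\cup I_0)\setminus I_V$ of tight constraints with linearly independent normals such that $z_V=-\sum_{i\in T}\lambda_ia_i$ and $\lambda_i\ge0$. Hence $|T|\le n+1$, and $z_V=z(T)$ is short. By Step 3 no other index in $I\cup I_0$ is tight at $z(T)$. Therefore $T_V=T$.
\end{proof}

\subsection{Lemma \ref{lem:red}}
\begin{proof}
(i) Every constraint violated by $z_V$ has its label in $I_V$. Hence $V^\circ\subseteq V$, and $V^\circ$ is a flat. By the definition of $V^\circ$ we have $z_V\in Q_{V^\circ}\subseteq Q_V$, so $z_{V^\circ}=z_V$. The reduction of a flat depends only on its point, so $(V^\circ)^\circ=V^\circ$.

(ii) A reduced flat is determined by its point, so $z_{V'}\ne z_V$. Suppose that $\ip{z_{V'}}{a_i}\le\beta_i$ for all $i\in T_V$. Then Lemma \ref{lem:lift}(ii) gives
\[
\ip{z_{V'}-z_V}{z_V}=-\sum_{i\in T_V}\lambda_i\big(\ip{z_{V'}}{a_i}-\beta_i\big)\ge0 .
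\]
It follows that $\|z_{V'}\|^2\ge\|z_V\|^2+\|z_{V'}-z_V\|^2>\|z_V\|^2$, contrary to the assumption. So $z_{V'}$ violates a constraint $i\in T_V$. Since $z_{V'}\in Q_{V'}$, this label lies in $I_{V'}\subseteq I$, and hence in $B_V\cap I_{V'}$.

(iii) List the reduced flats so that $\|z_{V_1}\|\ge\dots\ge\|z_{V_N}\|$. By (ii) and Lemma \ref{lem:lift}(ii), the sets $B_j=B_{V_j}$ satisfy the assumptions of Lemma \ref{lem:lovasz}.

(iv) By (i), $\{0\}$ and all flats reachable from it are reduced. Let $V'$ be reduced. Among the reachable flats contained in $V'$, which include $\{0\}$, choose $V$ with $\|z_V\|$ minimal. Suppose that $V\ne V'$. From $Q_V\subseteq Q_{V'}$ we get $\|z_{V'}\|\le\|z_V\|$, so (ii) provides $i\in B_V$ with $x_i\in V'$. Then $U=V+\RR x_i\subseteq V'$ is a flat. We have $i\in T_V$, whereas $i\notin T_U$ by Lemma \ref{lem:lift}(ii), because $i\in I_U$. Hence $z_U\ne z_V$. Since $z_V\in Q_U$ and the least-norm point is unique, $\|z_U\|<\|z_V\|$. By (i), the successor $U^\circ$ of $V$ lies in $V'$ and has the point $z_U$. This contradicts the choice of $V$.
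\end{proof}

\subsection{Theorem \ref{thm:main}}
We use two classical algorithms.
\begin{enumerate}
\item[(E)] Let $E$ be a closed convex set inside a given ball, presented by an exact separation oracle, and let $\rho>0$. In oracle-polynomial time the ellipsoid method either finds a point of $E$ or correctly reports that $E$ contains no ball of radius $\rho$. See Section 3.2 in \cite{gls}.
\item[(R)] A rational number with denominator at most $D$ can be recovered in polynomial time from $D$ and a rational approximation with error less than $1/(2D^2)$. See Chapter 6 in \cite{schrijver}.
\end{enumerate}

\begin{proof}
\emph{Correctness.} By Lemmas \ref{lem:lift}(i) and \ref{lem:red}(i), $C_\alpha$ is injective if and only if $\|z_V\|\ge1$ for all reduced flats. By Lemma \ref{lem:red}(iv), the algorithm inspects all of them unless it meets one with $\|z_V\|<1$. It processes at most $N_n$ flats. Each has at most $n+1$ successors, and one least-norm problem gives a successor together with its point. One more problem is needed for $\{0\}$.

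\emph{Computing $z_V$.} We store a flat by its basis in reduced row echelon form. This basis is unique, and it is short because the flat is spanned by fewer than $n$ short vectors. To separate a point $z$ from $Q_V$, check the constraints in $I_0$ and ask for a neuron with $x_i\notin V$ and $\ip{z}{a_i}>\beta_i$. This is a query, since $a_i$ and $\beta_i$ depend only on $(i,x_i,\alpha_i)$ and on known quantities.

Choose $\Gamma=2^{\poly(L)}$ with $\|a_i\|\le\Gamma$ and $\|z_V\|+3\le\Gamma$ for all $i$ and $V$. Let $0<\epsilon<1$ be short. The ball with center $z_V+(0,\epsilon)$ and radius $\epsilon\delta/\Gamma$ lies in $Q_V$, and its points have norm at most $\|z_V\|+2\epsilon$. Hence (E), with $\rho=\epsilon\delta/\Gamma$, finds a point of $\{z\in Q_V:\|z\|\le s\}$ whenever $s\ge\|z_V\|+2\epsilon$. Bisect $[0,\Gamma]$, moving the upper end after a success and the lower end after a failure, until the interval has length at most $\epsilon$. This gives $z\in Q_V$ with $\|z\|\le\|z_V\|+3\epsilon$. Since $\ip{z-z_V}{z_V}\ge0$,
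\[
\|z-z_V\|^2\le\|z\|^2-\|z_V\|^2\le6\Gamma\epsilon .
\]
As $z_V$ is short, (R) recovers it exactly for a suitable $\epsilon=2^{-\poly(L)}$.

\emph{Total cost.} Given $z_V$, we obtain $V^\circ$ by repeatedly asking for a neuron whose constraint is violated and whose weight lies outside the span found so far. This takes at most $n$ queries. Similarly, $B_V$ takes at most $n+2$ queries. The list is kept in a search tree, so a look-up costs $\poly(L)$. Altogether we use $4^n\poly(L)$ queries and further operations. Every queried property can be checked in time $\poly(L)$, which gives the time bound.

\emph{Two points with the same image.} If $z_V=(x,t)$ has norm less than $1$, then $x$ is a short solution of \eqref{eq:strict}. All its slacks, and $1-\|x\|^2$, are short positive numbers and hence at least $2^{-\poly(L)}$. Take a short $0\ne u\in V^\perp$. As in the proof of Lemma \ref{lem:crit}, $x$ and $x+su$ lie in $K$ and have the same image for a suitable $s=2^{-\poly(L)}$.
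\end{proof}

\subsection{Theorem \ref{thm:mbe}}
\begin{proof}
Start with $\alpha$ and treat each $i\in I$ once, always keeping an upper bias. By Lemma \ref{lem:crit}, Theorem \ref{thm:main} tests whether a vector is an upper bias. First test whether the $i$-th entry can be raised to $\gamma_i$, and raise it if so. Otherwise the value $\min(\gamma_i,r\|x_i\|_1+1)$ also fails, because all values above $r\|x_i\|$ make the neuron inactive on $K$. Bisection between $\alpha_i$ and this value takes $\poly(L)$ tests. It gives a short admissible value $\widehat\alpha_i$, which we keep, and a failing value at most $\widehat\alpha_i+\varepsilon$. All entries stay short, so the total time is $4^nm^2\poly(L)$. If $\gamma$ is an upper bias, the first test succeeds for every $i$, and $\widehat\alpha=\gamma$.

Let $\widehat\alpha\le\alpha'\le\gamma$ with $\alpha'_i>\widehat\alpha_i+\varepsilon$ for some $i$. Then $\widehat\alpha_i<\gamma_i$, and $\alpha'$ dominates a vector that failed when $i$ was treated. So $\alpha'$ is not an upper bias.

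Finally, failure to be an upper bias is witnessed by the strict inequalities in Lemma \ref{lem:crit}(iii), so it is an open condition. The upper biases between $\widehat\alpha$ and $\gamma$ thus form a non-empty compact subset of $[-\infty,\infty]^m$. A maximizer of $\sum_i\arctan\alpha'_i$ on this set is maximal among the upper biases below $\gamma$. By the previous paragraph it is within $\varepsilon$ of $\widehat\alpha$.
\end{proof}

\subsection{Lemma \ref{lem:gadget}}
\begin{proof}
Put $d=bg=n-1$, $\Lambda=4b^2d$, $\theta(k)=\Lambda k+k^2$ and $\tau=1/(b+2)$. Enlarge $\mathcal W$ to $\mathcal W'$ by adding all patterns that have exactly one non-zero block and squared norm greater than $R$. For $y\in\RR^d$ consider the \emph{soft} inequalities
\begin{equation}\label{eq:S}
y_j\le\theta(k),\qquad 1\le j\le d,\quad 0\le k<b,
\end{equation}
and the \emph{hard} inequalities
\begin{align}
0\le y_j&\le\theta(b) &&\text{for }1\le j\le d,\label{eq:H1}\\
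\textstyle\sum_{j\in G}y_j&\ge\Lambda b+R &&\text{for every block }G,\label{eq:H2}\\
\ip yw&\le\Lambda\|w\|^2-2b^2d &&\text{for }w\in\mathcal W'.\label{eq:H3}
\end{align}
Every pattern has non-negative entries and $\|w\|_1\le d$.

\medskip\noindent\emph{Claim 1. For $\zeta\in Z^g$, the point $y=(\theta(\zeta_j))_j$ violates exactly $d$ soft inequalities. It satisfies all hard inequalities, except possibly \eqref{eq:H3} for the patterns $w\in\mathcal W$ matched by $\zeta$.}

The violated soft inequalities are those with $k<\zeta_j$, and $\sum_j\zeta_j=d$. Conditions \eqref{eq:H1} and \eqref{eq:H2} hold by the definition of $Z$. No pattern in $\mathcal W'\setminus\mathcal W$ is matched by $\zeta$. Let $w\in\mathcal W'$ be unmatched, and let $\zeta'$ agree with $\zeta$ on the non-zero blocks of $w$ and vanish elsewhere. Then $\|\zeta'\|\le\|w\|$ and $\zeta'\ne w$, so
\[
2\ip\zeta w=\|\zeta'\|^2+\|w\|^2-\|\zeta'-w\|^2<2\|w\|^2 .
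\]
By integrality $\ip\zeta w\le\|w\|^2-1$. Hence $\ip yw\le\Lambda\ip\zeta w+b^2d\le\Lambda\|w\|^2-3b^2d$.

\medskip\noindent\emph{Claim 2. Suppose that some $y$ satisfies, up to an additive error $\tau$, all hard inequalities and all but at most $d$ soft ones. Then some $\zeta\in Z^g$ matches no pattern in $\mathcal W$.}

Let $\zeta_j$ be the least $k\in\{0,\dots,b\}$ with $y_j\le\theta(k)+\tau$, which exists by \eqref{eq:H1}. The assumption on the soft inequalities gives $\sum_j\zeta_j\le d$. For a block $G$, \eqref{eq:H2} gives $\sum_{j\in G}\theta(\zeta_j)\ge\Lambda b+R-(b+1)\tau$. Since $(b+1)\tau<1$, integrality yields
\begin{equation}\label{eq:block}
\Lambda\sum_{j\in G}\zeta_j+\sum_{j\in G}\zeta_j^2\ge\Lambda b+R .
\end{equation}
If $\sum_{j\in G}\zeta_j\le b-1$, the left side is at most $\Lambda(b-1)+b^2<\Lambda b$, which is impossible. As the $g$ block sums add up to at most $bg$, each of them equals $b$. So $\zeta\in W^g$, and by \eqref{eq:block} each block has squared norm at least $R$. For $j\in G$, \eqref{eq:H2} also gives
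\[
y_j\ge\Lambda b+R-\tau-\sum_{l\in G\setminus\{j\}}\big(\theta(\zeta_l)+\tau\big)
=\Lambda\zeta_j+R-b\tau-\sum_{l\in G\setminus\{j\}}\zeta_l^2\ge\Lambda\zeta_j-b^2 .
\]
If $\zeta$ matched some $w\in\mathcal W'$, we would get $\ip yw\ge\Lambda\|w\|^2-b^2d$, which violates \eqref{eq:H3} by more than $\tau$. So $\zeta$ matches no pattern in $\mathcal W'$. In particular no block has squared norm greater than $R$, and $\zeta\in Z^g$.

\medskip\noindent\emph{The layer.} List each soft inequality once and each hard inequality $n$ times, in the form $\ip{y}{c_i}\le h_i$ for $i\in I=\{1,\dots,m\}$. All $c_i$ and $h_i$ are integral. Let $J_w$ label the $n$ copies of \eqref{eq:H3} for $w$. Choose a prime $p$ with $m<p\le2m$, and let $f_i\in\{0,\dots,p-1\}^n$ be congruent to $(1,i,\dots,i^{n-1})$ modulo $p$. With $H=\theta(b)+1$ and $\kappa=\tau/(4H)$ define
\[
v_i=(c_i,-h_i-\tau/2),\qquad x_i=v_i+\frac{\kappa}{np}f_i,\qquad\alpha_i=0 .
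\]
The bounds on the construction time and on $L$ follow from these formulas. For all $x\in\RR^n$,
\begin{equation}\label{eq:err}
|\ip{x}{x_i}-\ip{x}{v_i}|\le\kappa\|x\|_\infty .
\end{equation}
Since $np/\kappa=4(b+2)Hnp$, the vector $(np/\kappa)x_i$ is integral and congruent to $f_i$ modulo $p$. By the Vandermonde determinant modulo $p$, any $n$ of the $x_i$ are linearly independent.

\medskip\noindent\emph{Proof of (ii).} Take $y$ from Claim 1 and put $x=(y,1)\in\RR^n_+$, so that $\|x\|_\infty\le H$. If $y$ satisfies the $i$-th inequality, then \eqref{eq:err} gives $\ip{x}{x_i}\le-\tau/2+\kappa H<0$. After the deletion, at most $d=n-1$ neurons are therefore active at $x$. The same holds at every positive multiple of $x$, and small multiples lie in $K$. Now apply Lemma \ref{lem:crit}.

\medskip\noindent\emph{Proof of (i).} Suppose that the layer is not injective on $K$. By Lemma \ref{lem:crit} and the linear independence above, there is $x=(y,t)\in\RR^n$ with at most $n-1$ active neurons. All neurons are active at $0$, so $x\neq0$, and we rescale to $\|x\|_\infty=1$. By \eqref{eq:err}, every inactive neuron satisfies $\ip{x}{v_i}<\kappa$. Each hard inequality has an inactive copy. For \eqref{eq:H1} this gives
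\[
-y_j<\kappa+\tau t/2,\qquad y_j<\kappa+(\theta(b)+\tau/2)\,t\qquad\text{for all }j.
\]
Adding the two shows that $t>-2\kappa>-1$. If $t<1/(2H)$, they also give $|y_j|<\kappa+1/2<1$ for all $j$, which contradicts $\|x\|_\infty=1$. Hence $t\ge1/(2H)$, and every inactive neuron satisfies
\[
\ip{y/t}{c_i}<h_i+\tau/2+2H\kappa=h_i+\tau .
\]
Claim 2 applies to $y/t$ and gives some $\zeta\in Z^g$ that matches no pattern in $\mathcal W$.
\end{proof}

\subsection{Theorem \ref{thm:lower}}
\begin{proof}
Apply Lemma \ref{lem:gadget} with $g=1$, $b=n-1$ and $\mathcal W=Z$. Then $m=2^{O(n)}$, so $L=O(n^2)$. Each $\zeta\in Z$ matches exactly one pattern in $\mathcal W$, namely itself. Thus the layer is injective, and deleting any one set $J_\zeta$ destroys injectivity. An injective sub-layer must meet each of these disjoint sets. By \eqref{eq:Z} there are at least $4^{n-2}/n^3$ of them, which proves (i).

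For (ii), fix $\zeta$ and run the algorithm with the same random choices on the layer and on the sub-layer without $J_\zeta$. The two runs coincide unless some query in the first run returns a neuron from $J_\zeta$. The probabilities of the answer ``injective'' differ by at least $1/3$, so this event has probability at least $1/3$. Each query returns at most one neuron. Summing over $\zeta$, the expected number of queries is at least $|Z|/3\ge4^{n-3}/n^3$.
\end{proof}

\subsection{Theorem \ref{thm:sat}}
\begin{proof}
By \eqref{eq:Z}, $\ell=\lfloor\log_2|Z|\rfloor\ge2b-3\log_2b-3$. Fix $b$ so large that $\ell\ge1$ and $c^{b/\ell}\le\sigma$, and fix a surjection $Z\to\{0,1\}^\ell$. Put $k=\lceil\log_\sigma(M+1)\rceil$. We may assume that $M\ge1$ and that no clause contains a variable twice.

Suppose first that every clause has at most $k$ literals. Split the variables into $g=\max(1,\lceil\nu/\ell\rceil)$ groups of size at most $\ell$. Through the surjection, every $\zeta\in Z^g$ encodes an assignment, and every assignment occurs. For each clause, put into $\mathcal W$ all patterns in $(Z\cup\{0\})^g$ whose non-zero blocks are exactly the groups met by the clause and which falsify the clause. Then $|\mathcal W|\le M|Z|^k=\poly(M)$, because $b$ and $\sigma$ are fixed. By Lemma \ref{lem:gadget}, the formula is satisfiable if and only if the resulting layer is not injective. Since $n\le b\nu/\ell+b+1$, this is decided in time $\sigma^\nu\poly(\nu,M)$.

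For longer clauses we use Schuler's width reduction \cite{schuler}. While some clause has more than $k$ literals, select $k$ of them and branch. In one branch, shorten the clause to these literals. In the other, set all of them to false and simplify. The formula is satisfiable if and only if one of the branches is. A path in this tree has at most $M$ shortening steps. So the number of leaves reached with exactly $j$ assignment steps is at most
\[
\binom{M+j}{j}\le(M+1)^j\le\sigma^{kj}.
\]
Each such leaf has at most $\nu-kj$ variables and at most $M$ clauses, all of length at most $k$. It is solved in time $\sigma^{\nu-kj}\poly(\nu,M)$. Summing over $0\le j\le\nu/k$ completes the proof.
\end{proof}

\end{document}
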